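# Adaptive Routing That Competes with Flooding on Every Small Subnetwork

Claude

*Autonomous unpublished manuscript*

***Abstract*— Learning algorithms for routing under attack are usually compared with the summed link losses of one fixed path. We give a distributed ant protocol that competes instead with the packets actually delivered by flooding any small subnetwork. Links are undirected, nodes are honest, and a node learns whether each of its transmissions succeeded. An adaptive adversary chooses the failed links before each packet is sent. The protocol makes at most $B$ transmissions per packet in a network of $m$ links. With high probability, for every set $K$ of $k$ links and every window of $\tilde\Omega(mB^2)$ packets, only an $O(kH/B)$ fraction of the packets are lost by the protocol yet deliverable by flooding $K$ with hop limit $H$. The budget needed is therefore independent of the size of the network. A slower-converging variant tolerates links that change at every hop, on a schedule fixed before the packet is sent. We also prove a matching lower bound: if $H\ge10$, $k\ge3H$ and $B\ge H^9$, every protocol can be forced to the rate $\Omega(\min\{1,kH/B\})$ for $\Omega(m^{3/2}/(kB)^3)$ packets.**

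## I. Background

A network whose links are being jammed has two familiar ways to deliver a packet. Flooding succeeds whenever delivery is possible, but its cost grows with the network. A single learned route is cheap, but one failed link defeats it.

Awerbuch, Holmer, Rubens and Kleinberg [1] sought throughput-competitive routing against an adaptive adversary without flooding. Their ant-like algorithm, emulated at the sender, has a packet loss rate that approaches the *sum of the link loss rates* of the best fixed path.

This guarantee weakens as the attack becomes serious. If the $H$ links of a path fail together a $1/H$ fraction of the time, the sum is already 1, although the path delivers most packets. An adversary can also make every fixed path bad while leaving a small subnetwork connected at all times. We ask whether a protocol can deliver what such a subnetwork could deliver, without knowing where it is, at a cost that depends only on its size.

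**Our contribution:** We show that it can, in undirected networks with honest nodes and link-level acknowledgements. As in the analysis of [1], the adversary knows the entire past but not the random choices made for the current packet. Say that a link set $K$ *covers* a packet if, at every step of that packet's lifetime, $K$ contains a working sender–receiver path of at most $H$ links. Let $k=|K|$, and let $m$ be the number of links in the network.

1. With at most $B$ transmissions per packet, covered but lost packets form an $O(kH/B)$ fraction of any window of $\tilde\Omega(mB^2)$ packets, provided failures stay fixed during each packet's lifetime. With high probability this holds for all $K$ and $H$ at once, so $K$ may be chosen in hindsight for each window (Theorem 6.1).
2. If failures may change at every hop, the same holds for windows of $\tilde\Omega(m^2B^3)$ packets. This variant transmits nothing but copies of the packet (Theorem 6.1).
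3. In the setting of item 1, a version with no budget delivers every packet that flooding the *whole* network would deliver. Its long-run cost is $O(kH)$ per packet, plus $O(m)$ for each packet that $K$ does not cover (Corollary 6.7).
4. For $H\ge10$, $k\ge3H$ and $B\ge H^9$, the rate in item 1 is optimal up to a constant factor on horizons up to order $m^{3/2}/(kB)^3$. This holds even against centralized protocols with unlimited computation (Theorem 7.1).

In particular, $O(H^2/\varepsilon)$ transmissions per packet suffice to come within $\varepsilon$ of the *true* loss rate of the best $H$-hop path, under arbitrarily correlated failures. This is more than the $H$ transmissions used in [1], and Section III explains why some extra resource is needed. We have not optimized constants, and they are large.

Section II reviews earlier work. Sections IV and V describe the protocol, Section VI analyzes it, and Section VII proves the lower bound.

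## II. Existing Work

*a) Algorithmic work:* Online routing with additive link costs was developed in [1]–[4]. Maiti et al. [5] give an efficient algorithm with nearly optimal regret against adaptive adversaries. The benchmark throughout is the additive cost of one path. Kveton et al. [6] compete with the true delivery rate of a path, assuming independent stochastic link failures. Protocols such as [7] withstand arbitrary topology changes and corrupt nodes, but their communication grows with the network. Flooding on a selected subgraph is used in practice [8], and selecting the subgraph offline from a list of failure scenarios is studied in [9].

The closest work in spirit concerns Pandora's box with correlations [10], [11]. There an adaptive search competes with the best fixed set of boxes when the goal is to find one box, several boxes or a matroid basis. Those goals do not include finding a path, and the bandit algorithms of [11] explore by opening every box, which for us would be flooding. We know of no earlier efficient protocol that competes with flooding on the best subnetwork using a budget independent of the network size.

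*b) Reinforcement and random walks:* Ant routing was developed experimentally, for example in AntNet [12]. Convergence theorems for related dynamics [13]–[15] concern finding good paths in a fixed graph.

We use several known ideas. Resistance controls the travel time of a random walk [16], and squared voltage drops give the gradient for optimizing conductances [17], [18]. Walks on changing graphs can be analyzed through a common stationary measure [19], [20]. Collisions of independent walks estimate squared probabilities [21]. Adding a small amount to every weight lets multiplicative updates track a changing benchmark [22].

## III. Research Challenges

*c) One route per packet is not enough:* If one of $k$ parallel links, chosen at random, is working, then flooding them always succeeds and any single route succeeds with probability $1/k$.

Even matching the true loss of the best path is computationally hard with one route, by a standard reduction (compare [23]). Given a graph $X$, build a chain with two parallel links for each edge $\{a,b\}$ of $X$. Failure pattern $a$ kills the first link and pattern $b$ kills the second. Under a uniformly random pattern, the best delivery rate of a path equals the independence ratio of $X$. This is NP-hard to approximate within some additive constant [24]. Hence no one-route protocol approaches that rate in polynomial time and polynomially many rounds, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

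*d) Success may be too rare to learn from:* Before a useful subnetwork is found, delivery can be exponentially unlikely. Links need a signal that is informative even when no packet arrives.

*e) The current random choices must be hidden:* Take $m$ parallel links, and let the adversary jam each link when it sees it used. Nothing is delivered, yet some link works for a $1-B/m$ fraction of the packets. Our guarantee is therefore impossible against such an adversary when $B\ll m$.

## IV. Proposed Approach

### A. Solution Outline

Each link stores a pheromone level, which determines its conductance. Copies of the packet, called *ants*, walk at random according to these conductances. An ant that tries a failed link stays where it is.

The density of ants behaves like a voltage, high at the sender and zero at the receiver. While delivery is unlikely, the sender's voltage stays high, so every working path contains substantial voltage drops. We make the pheromone on a working link grow, in expectation, at a rate proportional to its squared voltage drop.

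An energy argument shows that the total pheromone stays bounded. Thus no link can carry large drops for long. Summing over the links of $K$ shows that delivery is seldom unlikely while $K$ is connected. The protocol never needs to identify $K$.

### B. More details of our approach

*f) Holding ants at the sender:* The sender releases ants slowly. This keeps most of the probability from being stranded in dead ends, even when links fail behind an ant.

*g) Measuring a squared drop:* The expected signed number of crossings of a link is proportional to its voltage drop. Multiplying two independent observations gives an unbiased estimate of the square. The second observation comes either from a twin of the ant or from two scouts.

## V. Specification of the Algorithm

The network is an undirected graph $G=(V,E)$ without isolated nodes, with sender $s$ and receiver $r$. Parallel links are allowed. The nodes know $m\ge2$, the number of links; any upper bound may be used in its place.

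One packet is sent in each *round* $t=1,\dots,T$, and a round consists of *steps* $i=0,1,\dots$. At the start of round $t$, knowing all earlier events and random choices, the adversary fixes the set $L_{t,i}$ of links that are *live* at each step. The adversary is *steady* if $L_{t,i}$ does not depend on $i$, as in [1].

A transmission succeeds exactly when its link is live, and the transmitting node learns the outcome. This is the only way to learn the status of a link. Every attempt counts against the budget, and messages do not interfere with each other.

The pair $(K,H)$ *covers* round $t$ if every set $K\cap L_{t,i}$ contains an $s$–$r$ path of at most $H$ links. For a steady adversary, this says exactly that flooding $K$ with hop limit $H$ would succeed.

Given a budget $B\ge96$, let $\tau\ge16$ be the largest power of two with $6\tau\le B$. There are two deposit rules, the *scout rule* ($a=1$) and the *twin rule* ($a=2$). Put
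$$D=64m\tau,\qquad \lambda=\frac1{\tau D^a},\qquad \rho=128\lambda,\qquad \beta=32\tau\lambda .$$
Note that $4\rho\le\beta\le1/6$ and $\beta m\le1$.

Both endpoints of link $e$ store its pheromone $w_e$, initially 4. Its conductance is $x_e=w_e^{1/a}$. Define
$$d(v)=\sum_{e\ni v}x_e,\qquad \mu(v)=2d(v)\ \ (v\ne s),\qquad \mu(s)=\max\{D,2d(s)\}.$$
In one step, an ant at $v\neq r$ tries link $e\ni v$ with probability $x_e/\mu(v)$, and otherwise waits. It crosses if the link is live. An ant at $r$ stays there. Different ants move independently.

```
s chooses i0 uniformly from {0,...,τ-1}.
s launches ants with lifetimes 1,2,4,...,τ, each carrying the packet.
The ant with lifetime τ is the leader.
Z_e = 0 for every link e, except as follows.

Twin rule (a = 2):
  s launches one more ant with lifetime τ, the twin.
  if leader and twin both cross e in step i0:
    Z_e = +1 if their directions agree, and -1 otherwise.

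Scout rule (a = 1, steady adversary):
  if the leader crosses e from u to v in step i0:
    u and v each launch a scout, which walks like an ant
      for i0 steps and then retraces its trail.
    A_u = 1 if u's scout was at s after i0 steps, else 0; likewise A_v.
    u and v exchange these bits and set Z_e = A_u - A_v.

for every link e:  w_e <- max{4, (1-ρ) w_e + β + Z_e}.
```
Fig. 1. One round of the protocol.

A round uses at most $3\tau$ transmissions under the twin rule and $6\tau$ under the scout rule. Ants carry the round number and $i_0$. When $Z_e=0$ the update is affine, so a node can apply missed updates in closed form at its next visit. Unvisited nodes do no work.

## VI. Analysis

### A. Overview

For an interval $I$ of rounds, let $LOSS_I(K,H)$ count the rounds of $I$ that are covered by $(K,H)$ and whose packet does not reach $r$.

**Theorem 6.1:** Run the scout rule ($a=1$) against a steady adaptive adversary, or the twin rule ($a=2$) against any adversary of Section V. For $0<\delta<1$, with probability at least $1-\delta-Te^{-16m}$, every $K\subseteq E$, every $H\geq 1$ and every interval $I\subseteq[1,T]$ satisfy
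$$LOSS_I(K,H)=O\!\left(\frac{|K|H}{B}\,|I|+|K|H\,(mB)^a\log\frac{mBT}{\delta}\right).$$

In the notation of [1], $BCOST$ is the fraction of packets lost and $ACOST$ is the sum of the link loss rates. Taking $K$ to be a path $\pi$ of $H$ links, the scout rule gives
$$BCOST(\text{algorithm})\le BCOST(\pi)+O(H^2/B)+\tilde O(H^2mB/T).$$
The corresponding bound in [1] has $ACOST(\pi)$ on the right.

Let $W=\sum_e x_e$, and call the state *light* if $W\le D/16$. In a light state $\mu(s)=D$. We first analyze a round that starts in a light state, and then show that the state stays light. The symbols $\mathbf E_t$ and $\Pr_t$ denote conditioning on the past and on the adversary's choice for round $t$. We omit the index $t$ when it is clear.

### B. Characterization of one round

Let $X_i$ be the leader's position after $i$ steps. Define its voltage by
$$g_i(v)=\frac{D\,\Pr_t(X_i=v)}{\mu(v)}\quad(v\ne r),\qquad g_i(r)=0 .$$
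For $e=\{u,v\}$ put
$$y_e=\sum_{i=0}^{\tau-1}\mathbf 1[e\in L_i]\,\bigl(g_i(u)-g_i(v)\bigr)^2 .$$

**Lemma 6.2:** In a light state, $0\le g_i\le1$ for all $i$, and $\sum_e x_ey_e\le D$.

*Proof:* The function $g_0$ is the indicator of $s$. For $v\ne r$, the walk gives
$$g_{i+1}(v)=g_i(v)-\frac{F_i(v)}{\mu(v)},\qquad F_i(v)=\sum_{e=\{u,v\}\in L_i}x_e\bigl(g_i(v)-g_i(u)\bigr).$$
So $g_{i+1}(v)$ is a convex combination of values of $g_i$, which proves the first claim.

Let $\mathcal E_i=\sum_{e=\{u,v\}\in L_i}x_e(g_i(u)-g_i(v))^2$ and $\|g\|^2=\sum_{v\ne r}\mu(v)g(v)^2$. Since $g_i(r)=0$, we have $\sum_{v\ne r}g_i(v)F_i(v)=\mathcal E_i$. Cauchy–Schwarz and $d(v)/\mu(v)\le1/2$ give $\sum_{v\ne r}F_i(v)^2/\mu(v)\le\mathcal E_i$, because each link has two endpoints. Therefore
$$\|g_{i+1}\|^2\le\|g_i\|^2-2\mathcal E_i+\mathcal E_i .$$
Summing over $i$ yields $\sum_ex_ey_e=\sum_i\mathcal E_i\le\|g_0\|^2=D$. ∎

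**Lemma 6.3:** If the state is light and $(K,H)$ covers the round, then
$$\Pr\nolimits_t(\text{the packet is lost})\le\frac{16H}{\tau}\sum_{e\in K}y_e .$$

*Proof:* Let $\sigma_i=\Pr_t(X_i\ne r)$, which is nonincreasing in $i$. By Lemma 6.2,
$$\sigma_i=g_i(s)+\sum_{v\ne s,r}\frac{\mu(v)g_i(v)}{D}\le g_i(s)+\frac{4W}{D}\le g_i(s)+\frac14 .$$
Let $i^*\ge1$ be the number of indices $i<\tau$ with $\sigma_i>1/2$. At each of them $g_i(s)-g_i(r)>1/4$. By Cauchy–Schwarz, the squared drops along a live path of at most $H$ links in $K$ then sum to at least $1/(16H)$. Hence $i^*\le16H\sum_{e\in K}y_e$.

It remains to bound the loss probability by $i^*/\tau$. This is trivial if $i^*=\tau$. Otherwise each ant with lifetime at least $i^*$ fails with probability at most $1/2$. There are at least $\log_2(\tau/i^*)$ such ants, and they are independent. ∎

**Lemma 6.4:** At most one $Z_e$ is nonzero, and $|Z_e|\le1$. In a light state,
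$$\mathbf E_t(Z_e)=\lambda w_ey_e,\qquad \Pr\nolimits_t(Z_e\ne0)\le4\tau\lambda w_e .$$

*Proof:* The first statement is clear from Fig. 1. Condition on $i_0=i$. If $e=\{u,v\}$ is not live in step $i$, then $Z_e=0$. Otherwise the leader crosses from $u$ to $v$ with probability $x_eg_i(u)/D$. Its signed crossing $\chi\in\{-1,0,1\}$ therefore has mean $x_e(g_i(u)-g_i(v))/D$, and is nonzero with probability at most $2x_e/D$.

Under the twin rule, $Z_e$ is the product of two independent copies of $\chi$.

Under the scout rule, $Z_e=\chi\cdot(A_u-A_v)$. The adversary is steady, so the walk has a fixed substochastic matrix $P$ on $V\setminus\{r\}$, and $\mu(u)P(u,v)=\mu(v)P(v,u)$. Thus a scout from $v\neq r$ reports 1 with probability
$$P^i(v,s)=\mu(s)P^i(s,v)/\mu(v)=g_i(v).$$
A scout from $r$ reports $0=g_i(r)$.

In both cases $Z_e$ has mean $w_e(g_i(u)-g_i(v))^2/D^a$ and is nonzero with probability at most $4w_e/D^a$. Averaging over $i$ proves the lemma. ∎

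### C. The total pheromone stays bounded

**Lemma 6.5:** With probability at least $1-Te^{-16m}$, the state is light at the start of each round $1,\dots,T+1$.

*Proof:* Start from a light state, and mark updated values with a prime. Write
$$w_e'=(1-\rho)w_e+\beta+\tilde Z_e .$$
Since $\beta\ge4\rho$, we have $(1-\rho)w_e+\beta\ge4$. So $\tilde Z_e=Z_e$ unless $Z_e=-1$ and $w_e<6$, in which case $-1\le\tilde Z_e\le0$. Lemma 6.4 gives
$$\mathbf E_t(\tilde Z_e)\le\lambda w_ey_e+24\tau\lambda .$$

The function $w^{1/a}$ is concave and $x_e/w_e\le1$. Hence
$$a(W'-W)\le-\rho W+\beta m+Q,\qquad Q=\sum_e\frac{x_e}{w_e}\tilde Z_e .$$
By Lemmas 6.2 and 6.4,
$$|Q|\le1,\qquad \mathbf E_t(Q)\le\lambda D+24\tau\lambda m,\qquad \mathbf E_t(Q^2)\le4\tau\lambda W .$$
In particular, $W$ grows by at most 2 per round.

Put $\theta=16/\tau\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\ln\mathbf E_t\bigl(e^{\theta a(W'-W)}\bigr)\le\theta\lambda\,(-128W+D+56\tau m+64W).$$
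The right side is at most $\theta\lambda(2D-64W)$. So $e^{\theta aW}$ is a supermartingale while $D/32\le W\le D/16$.

Initially $W\le4m<D/32$. If $W$ exceeds $D/16$ by round $T+1$, then at some round $t\le T$ it lies in $[D/32,D/32+2]$ and afterwards leaves $[D/32,D/16]$ through the top. For fixed $t$, optional stopping bounds the probability of this by
$$e^{-\theta(D/32-2)}\le e^{-\theta D/64}=e^{-16m}.$$
A union bound over $t$ finishes the proof. ∎

### D. Local performance guarantee

**Lemma 6.6:** Fix a link $e$, an interval $I\subseteq[1,T]$ and $\xi>0$. With probability at most $e^{-\xi}$, the state is light in rounds $1,\dots,T+1$ and yet
$$\sum_{t\in I}y_{t,e}>256\,|I|+\tau D^a\,(a\ln D+\xi).$$

*Proof:* We omit the index $e$. The update gives $w'\ge w(1+z)$, where $z=-\rho+(\beta+Z)/w\ge-1/2$. For such $z$ we have $1/(1+z)\le1-z+2z^2$. In a light state, Lemma 6.4 gives
$$\mathbf E_t(z)=-\rho+\frac\beta w+\lambda y,\qquad \mathbf E_t(z^2)\le3\left(\rho^2+\frac{\beta^2}{w^2}+\frac{\beta}{8w}\right).$$
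Since $6\rho\le1$ and $6\beta/w\le1/4$, it follows that
$$\mathbf E_t(w/w')\le1+2\rho-\lambda y\le e^{2\rho-\lambda y}.$$

Let $I=[t_1,t_2]$. The process
$$\Psi_t=\frac{w_{t_1}}{w_t}\exp\Bigl(\sum_{t_1\le t'<t}(\lambda y_{t'}-2\rho)\Bigr),$$
stopped when the state is not light, is a nonnegative supermartingale starting at 1. Thus $\Psi_{t_2+1}\le e^\xi$ except with probability $e^{-\xi}$.

If all states are light, then $w_{t_2+1}/w_{t_1}\le D^a$. Taking logarithms gives $\lambda\sum_{t\in I}y_t\le2\rho|I|+a\ln D+\xi$. Now divide by $\lambda$. ∎

### E. Global performance guarantee

*Proof of Theorem 6.1:* We may assume $1\le H\le k=|K|$, since a path in $K$ has at most $k$ links. Let $\ell_t$ indicate that round $t$ is covered and lost, and let $p_t=\mathbf E_t(\ell_t)$. Then $\mathbf E_t(e^{\ell_t-2p_t})\le1$. By Markov's inequality,
$$LOSS_I(K,H)\le2\sum_{t\in I}p_t+k\ln(4m)+\ln(2T^2/\delta)\tag{1}$$
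fails with probability at most $\delta(4m)^{-k}/(2T^2)$. Summed over all $K$, $H$ and $I$, these probabilities total at most $\delta/2$.

Apply Lemma 6.6 to all links and intervals with $\xi=\ln(2mT^2/\delta)$. Together with Lemmas 6.3 and 6.5, this shows that, except with probability $\delta/2+Te^{-16m}$,
$$\sum_{t\in I}p_t\le\frac{16kH}{\tau}\Bigl(256|I|+\tau D^a(a\ln D+\xi)\Bigr)$$
for all $K$, $H$ and $I$. Substitute this into (1), using $\tau=\Theta(B)$ and $D=\Theta(mB)$. ∎

### F. Guaranteed delivery

**Corollary 6.7:** Against a steady adaptive adversary, there is a distributed protocol that delivers the packet whenever the live links connect $s$ to $r$. With probability at least $1-\delta-Te^{-15m}$, for all $K$ and $H$ it makes
$$O\bigl(|K|H\,T+mU+|K|H\,m^3\log(mT/\delta)\bigr)$$
transmissions in total, where $U$ is the number of rounds not covered by $(K,H)$.

For comparison, consider flooding $K$ and falling back to flooding $G$. If a flood is charged for the links it may use, this costs $|K|T+mU$. The protocol is $O(H)$-competitive with the best such scheme in hindsight.

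*Proof:* Keep an instance of the scout protocol for each $\tau=2^j$, $4\le j\le J$, where $J$ is least with $2^J\ge\max\{m,16\}$. An ant that reaches $r$ retraces its trail as an acknowledgement. The sender tries the instances in increasing order until one succeeds, and floods $G$ if all fail. Each instance counts only the rounds in which it is used.

Let $T_j$ be the number of rounds that use instance $j$, and let $T_{J+1}$ be the number of floods. Put $c_j=2^jT_j$. The total cost is $O(\sum_{j\le J+1}c_j)$.

Each instance faces a steady adaptive adversary, so Theorem 6.1 applies to it with $\delta/J$ in place of $\delta$. Write $k=|K|$ and $\Lambda=\log(mT/\delta)$. With the stated probability, for an absolute constant $C$ and all $4\le j\le J$,
$$T_{j+1}\le U+CkH\bigl(T_j/2^j+m2^j\Lambda\bigr).$$
Let $j_0\ge4$ be least with $2^{j_0}\ge4CkH$. The terms $c_j\le2^jT$ with $j\le j_0$ sum to $O(kHT)$. For $j\ge j_0$,
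$$c_{j+1}\le c_j/2+2^{j+1}U+2CkHm4^j\Lambda .$$
Summing over $j$ and using $2^J=O(m)$ gives the bound. ∎

## VII. A Matching Lower Bound

### A. Overview

A protocol that knew $K$ would need only $O(k)$ transmissions. We show that the additional factor $H$ can be unavoidable when $K$ must be learned.

In this section the protocol may be centralized and computationally unbounded. In each round it adaptively *probes* at most $B$ links anywhere in the network and learns their status. It is credited with delivery if the probed live links contain an $s$–$r$ path.

The network $G_n$ consists of $n$ *relays*, joined to each other and to both $s$ and $r$. Thus $m=\Theta(n^2)$.

**Theorem 7.1:** There is a constant $c>0$ with the following property. Let $H\ge10$, $k\ge3H$, $B\ge H^9$ and $1\le T\le(n/(8kB))^3$. For every protocol on $G_n$, there are a set $K$ of at most $k$ links and a steady adversary, drawing its patterns independently from one distribution, such that
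$$\mathbf E\bigl(LOSS_{[1,T]}(K,H)\bigr)\ge c\,\min\{1,kH/B\}\;T .$$

Fix such $k$, $H$ and $B$, and let $n$ grow. Theorems 6.1 and 7.1 then show that the optimal worst-case rate on $G_n$ is $\Theta(\min\{1,kH/B\})$, for all horizons between order $m\log m$ and order $m^{3/2}$.

We first construct failures under which a search cannot tell forward from backward. We then hide a useful subnetwork in them.

### B. The background failures

Let $M=4\lfloor(H-2)/4\rfloor$ and $N=M+2$. Then $M\ge\max\{8,H/2\}$ and $N\le H$. Put $\gamma=10^{-8}$ and
$$q=\gamma M^3/B\le\gamma M^{-6}.$$

There are $N$ *labels*: the elements of $\mathbb Z_M$ and two symbols, src and rcv. Each $z\in\mathbb Z_M$ is *adjacent* to $z\pm1$. In addition, src is adjacent to $0$ and rcv is adjacent to $M/2$.

In the distribution $\mathcal D_0$, each relay receives an independent uniform label. Each relay–relay link receives an independent coin, which shows heads with probability $q$. Such a link is live if its coin shows heads and its endpoints have adjacent labels. The link $sv$ is live if $v$ has label src, and $vr$ is live if $v$ has label rcv.

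**Lemma 7.2:** Under $\mathcal D_0$, every strategy with at most $B$ probes fails to deliver with probability at least $3/4$.

*Proof:* We may assume the strategy is deterministic. Reveal the relays labeled src or rcv, together with their labels, and condition on this information. Call them *gateways*. The other relays are *inner*, and have independent uniform labels in $\mathbb Z_M$. Only inner–inner and inner–gateway links have unknown status. We regard all other links as already probed, and assume that no probe is repeated.

An inner relay is *marked* once it is an endpoint of a probed live inner–inner link, or of a probed inner–gateway link whose coin shows heads. The *record* of a run lists the probes and answers, the coins of the probed inner–gateway links, and the labels of the marked relays. The strategy sees only the answers.

We compare probabilities record by record, as in [25], with the following ideal experiment. Put $\eta=2q/M$.

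1. For an inner–gateway probe, toss the coin. On tails, answer dead. On heads, mark the inner endpoint, give it a uniform label if it has none, and answer according to that label.
2. For a probe between two marked relays, answer dead.
3. For any other inner–inner probe, answer live with probability $\eta$. If the answer is live and both endpoints are unmarked, first mark one and give it a uniform label. On every live answer, mark the remaining unmarked endpoint as a *child* of the other. Its label is its parent's label plus a fair random sign.

The marked relays form a rooted forest. Call a record of the ideal experiment *good* if:

- it has at most $40\gamma M^2$ forest edges;
- it has at most $20\gamma M^3$ heads on inner–gateway links; and
- no tree contains both label $0$ and label $M/2$.

A good record has at most $M^3$ marked relays. It contains no delivery, because a live $s$–$r$ path must include an inner path from label $0$ to label $M/2$.

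*Step 1: an ideal record is good with probability at least $17/20$.* The expected numbers of forest edges and heads are at most $\eta B=2\gamma M^2$ and $qB=\gamma M^3$. So each of the first two conditions fails with probability at most $1/20$.

Call a marked relay *deep* if it or one of its ancestors has label $\pm M/4$. Its *entry* is the first deep relay on the path from its root. Every root is at cyclic distance at least $M/4$ from one of $0$ and $M/2$. A tree containing both labels therefore has a deep relay with one of them. The signs between that relay and its entry sum to at least $M/4$ in absolute value.

Modify the experiment by answering dead to every inner–gateway probe at a deep relay. The two experiments agree up to and including the creation of the first deep relay with label $0$ or $M/2$. In the modified experiment, signs on edges with a deep parent affect neither the answers nor which relays are deep. Conditional on the forest and its entries, these signs are thus independent and fair.

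Keep only such edges among the first $40\gamma M^2$ forest edges, and merge all entries into one root. Let $Y(v)$ be the sum of the signs from this root to $v$. We bound $\max_v|Y(v)|$ by the usual dyadic chaining argument.

If the tree has an edge, take an Euler tour from the root and pad its length to a power of two, $R\le160\gamma M^2$. Over a block of $2^h$ steps, the change in $Y$ is a sum of at most $2^h$ independent signs, so its fourth moment is at most $3\cdot4^h$. The largest absolute change over the $R/2^h$ dyadic blocks of this length therefore has mean at most $(3R2^h)^{1/4}$. Every prefix of the tour uses at most one dyadic block of each length. Hence
$$\mathbf E\max_v|Y(v)|\le\sum_{2^h\le R}(3R2^h)^{1/4}\le9\sqrt R .$$
The maximum reaches $M/4$ with probability at most $36\sqrt{160\gamma}<1/20$. This completes Step 1.

*Step 2: each good record is almost as likely under $\mathcal D_0$.* Fix a good record with $\nu$ marked relays, $\ell$ forest edges and $b$ dead answers of type 3. Let $\Pi$ be the probability of its inner–gateway coins. The forest has $\nu-\ell$ roots, so the ideal probability of the record is
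$$\Pi\,M^{-(\nu-\ell)}(\eta/2)^\ell(1-\eta)^b=\Pi\,M^{-\nu}q^\ell(1-\eta)^b .$$
Its real probability is $\Pi\,M^{-\nu}q^\ell\,\mathbf E\bigl((1-q)^X\bigr)$. Here $X$ counts the inner–inner links answered dead whose endpoints have adjacent labels, and the expectation is over the labels of the unmarked relays.

At most $M^6$ of the links answered dead join two relays that are eventually marked. Every other dead inner–inner probe is of type 3, and its endpoints have adjacent labels with probability $2/M$. So $\mathbf E(X)\le M^6+2b/M$.

By Jensen's inequality, $1-q\ge e^{-q-q^2}$ and $1-\eta\le e^{-2q/M}$, the ratio of real to ideal probability is at least
$$\exp\bigl(-2qM^6-2q^2B/M\bigr)\ge e^{-4\gamma}.$$
Good records therefore have real probability at least $\frac{17}{20}e^{-4\gamma}>\frac34$. ∎

### C. Hiding a subnetwork

A *ring* is a cyclic sequence of distinct relays $v_0,\dots,v_{N-1}$. It *owns* $3N$ links: the links $v_iv_{i+1}$, whose coins we call *ring coins*, and the links from its relays to $s$ and $r$.

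**Lemma 7.3:** There is a joint distribution of the labels and ring coins of a ring with two properties.

1. With probability $p=q/N$ the ring is *active*. In that case the links it owns contain a live $s$–$r$ path of at most $H$ links.
2. The labels of any two of its relays, together with the ring coin between them if there is one, are distributed as under $\mathcal D_0$.

*Proof:* Number the labels by $\mathbb Z_N$ in the order
$$\text{src},\ 0,\ 1,\ \dots,\ M/2,\ \text{rcv},\ M/2+1,\ \dots,\ M-1,$$
and let $z_i$ be the number of the label of $v_i$. All arithmetic below is modulo $N$.

With probability $p$, declare the ring active. Set $z_i=i+\phi$ for a uniform $\phi$, and set all ring coins to heads. This gives a live path of $M/2+4\le H$ links.

Otherwise, draw the labels with density $(1-pf)/(1-p)$ relative to the uniform distribution, where
$$f(z)=1+\sum_{i<j}\bigl(N\cdot\mathbf 1[z_j-z_i=j-i]-1\bigr).$$
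This is a density, because $f$ has mean 1 and $pf\le qN^2\le1$. Set the coin of $v_iv_{i+1}$ to tails if $z_{i+1}=z_i+1$. Toss the other ring coins independently with heads probability $q$.

Under the uniform distribution, $\mathbf E(f\mid z_i,z_j)=N\cdot\mathbf 1[z_j-z_i=j-i]$, since the terms for other pairs average to zero. This is also the density of $(z_i,z_j)$ in an active ring. The active and inactive cases therefore add up to density 1 for every pair.

Finally, fix $(z_i,z_{i+1})$. If $z_{i+1}=z_i+1$, the coin shows heads exactly when the ring is active, and this has conditional probability $pN=q$. Otherwise the ring is inactive, and heads has probability $q$ by construction. ∎

### D. Proof of Theorem 7.1

Choose a uniformly random placement $\Phi$ of $J=\lfloor k/(3N)\rfloor$ disjoint rings. Let $K$ consist of the links they own. Define $\mathcal D_\Phi$ by applying Lemma 7.3 independently to each ring and drawing all other labels and coins as in $\mathcal D_0$. The adversary draws each round independently from $\mathcal D_\Phi$.

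A round is covered whenever some ring is active. This has probability
$$\alpha=1-(1-p)^J\ge\tfrac12\min\{1,Jp\},\qquad\text{where}\quad Jp\ge\frac{k}{6H}\cdot\frac{\gamma M^3}{BH}\ge\frac{\gamma}{48}\cdot\frac{kH}{B}.$$

Fix the protocol's random choices and a round $t$. A round *touches* a relay if it probes a link incident to that relay, so it touches at most $2B$ relays. Let $h$ be a history of probes and answers through round $t$. Call $h$ *clean* for $\Phi$ if no earlier round touches three relays of one ring, and round $t$ touches no ring relay.

The probability of $h$ is the product, over rounds, of the probabilities that the listed links have the listed statuses. If $h$ is clean, Lemma 7.3 shows that each factor is the same under $\mathcal D_\Phi$ as under $\mathcal D_0$. Moreover, the statuses listed for round $t$ are independent of the rings. Hence
$$\Pr\nolimits_\Phi(h,\ \text{some ring is active in round }t)=\alpha\,\Pr\nolimits_0(h).$$

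For fixed $h$, the probability over $\Phi$ that $h$ is not clean is at most
$$TJN^3\left(\frac{2B}{n}\right)^3+JN\,\frac{2B}{n}\le T\left(\frac{kB}{n}\right)^3+\frac{kB}{n}\le\frac14 .$$
By Lemma 7.2, the histories that lose round $t$ have total probability at least $3/4$ under $\mathcal D_0$. Averaged over $\Phi$, round $t$ is therefore covered and lost with probability at least $(3/4)^2\alpha\ge\alpha/2$.

Sum over $t$ and average over the protocol's random choices. Some placement $\Phi$ then gives expected loss at least $\alpha T/2$. ∎

## Conclusion

In an undirected network with honest nodes, a local pheromone rule competes with flooding on every small subnetwork, against an adaptive adversary and with a budget independent of the network size. Its loss rate $O(kH/B)$ is optimal in the range of Theorem 7.1.

Two limitations remain. The lower bound needs $k\ge3H$, $B\ge H^9$ and a horizon of order at most $m^{3/2}$. We do not know whether the factor $H$ is needed for a single path, or for efficient protocols given a longer polynomial learning time. The protocol also relies on symmetric failures and honest forwarding, and we leave one-way links and Byzantine nodes open.

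## References

[1] B. Awerbuch, D. Holmer, H. Rubens, and R. Kleinberg. Provably competitive adaptive routing. In *IEEE INFOCOM*, 2005.

[2] B. Awerbuch and Y. Mansour. Adapting to a reliable network path. In *PODC*, 2003.

[3] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

[4] A. György, T. Linder, G. Lugosi, and G. Ottucsák. The on-line shortest path problem under partial monitoring. *JMLR*, 8, 2007.

[5] A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.

[6] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Combinatorial cascading bandits. In *NIPS*, 2015.

[7] Y. Amir, P. Bunn, and R. Ostrovsky. Authenticated adversarial routing. In *TCC*, 2009.

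[8] A. Babay, E. Wagner, M. Dinitz, and Y. Amir. Timely, reliable, and cost-effective Internet transport service using dissemination graphs. In *ICDCS*, 2017.

[9] D. Adjiashvili, S. Stiller, and R. Zenklusen. Bulk-robust combinatorial optimization. *Mathematical Programming*, 149, 2015.

[10] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: learning and approximation. In *FOCS*, 2020.

[11] E. Gergatsouli and C. Tzamos. Online learning for min sum set cover and Pandora's box. arXiv:2202.04870, 2022.

[12] G. Di Caro and M. Dorigo. AntNet: distributed stigmergetic control for communications networks. *JAIR*, 9, 1998.

[13] V. Bonifaci, K. Mehlhorn, and G. Varma. Physarum can compute shortest paths. In *SODA*, 2012.

[14] D. Kious, C. Mailler, and B. Schapira. Finding geodesics on graphs using reinforcement learning. arXiv:2010.04820, 2020.

[15] S. Garg, K. Shiragur, D. M. Gordon, and M. Charikar. Distributed algorithms from arboreal ants for the shortest path problem. arXiv:2011.14722, 2020.

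[16] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. In *STOC*, 1989.

[17] A. Ghosh, S. Boyd, and A. Saberi. Minimizing effective resistance of a graph. *SIAM Review*, 50, 2008.

[18] P. H. Chan, L. C. Lau, A. Schild, S. C. Wong, and H. Zhou. Network design for s-t effective resistance. arXiv:1904.03219, 2019.

[19] C. Avin, M. Koucký, and Z. Lotker. How to explore a fast-changing world. In *ICALP*, 2008.

[20] T. Sauerwald and L. Zanetti. Random walks on dynamic graphs: mixing times, hitting times, and return probabilities. In *ICALP*, 2019.

[21] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

[22] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[23] M. V. Marathe and S. S. Ravi. On approximation algorithms for the minimum satisfiability problem. *Information Processing Letters*, 58, 1996.

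[24] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45, 1998.

[25] J. Patarin. The "coefficients H" technique. In *Selected Areas in Cryptography*, 2008.
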